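# The value of foresight in dynamical storage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a distributed storage system gains from knowing its next $\ell$ failures. We work in the dynamical model of Elishco and Barg: $n$ nodes fail independently at equal rates, any $k$ of them must determine the file ($2\le k<n$), and the download per repair is at most $\gamma$ on time average. Forecasts are assumed exact, and capacity is defined by minimum cuts. For equal node budgets and $\ell=1$ we find the exact storage–bandwidth tradeoff. It is the convex hull of the regenerating-code tradeoff and one further point, and it improves on that tradeoff if and only if $\binom{k+1}2>n$. For equal budgets and every $\ell\ge1$ we find the capacity up to a factor that tends to $1$ as $k\to\infty$, uniformly in the other parameters. Finally, for unlimited storage and lookahead and $k/n\to R\in(0,1)$, we show that the capacity is asymptotic to $n\gamma\ln\frac1{1-R}$ for any positive budgets in which every node's share tends to zero. Without lookahead it is at most $(1+o(1))n\gamma(R-R^2/2)$.

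## I. Introduction

The tradeoff between storage and repair traffic found by Dimakis et al. [1] assumes that every repair downloads a fixed amount from each helper. Elishco and Barg [2] replaced this by a constraint on time averages. In their model nodes fail at random, the downloads may change from one repair to the next, and node $i$ uploads at most $\beta_i$ per repair in the long run. They showed that this freedom can increase the capacity when the $\beta_i$ are unequal, and remarked that it brings nothing when they are equal.

One feature of their definition has, as far as we know, not been examined. The capacity $\mathsf{cap}(\mathcal N)$ in [2] is a supremum over download schedules, taken *after* the failure sequence has been fixed. A schedule may therefore depend on future failures. The protocols of [2] do not use this possibility, and the upper bound [2, Lemma 3] excludes it by hypothesis. This suggests a question: *what is the capacity if each repair knows the next $\ell$ failures?* The case $\ell=0$ is causal repair, and $\ell=\infty$ corresponds to the definition in [2]. Intermediate values are an idealization of failure prediction and of planned retirement of hardware.

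The closest earlier observation is due to Luby [3, Sec. II]. He pointed out that a repairer who knows the failures in advance can copy each doomed node to an empty one, and that this rules out nontrivial general lower bounds on traffic in his model. There, any node can be written at any time, and the file is read from the whole system. In the model of [2] only newcomers are written and any $k$ nodes must suffice, and the question has a nontrivial answer. Migration of data from soon-to-fail nodes has been used to shorten repair time [4], and knowledge of lifetimes has been used to place replicas [5] and to reduce churn [6]. We know of no earlier capacity results with lookahead.

Without lookahead, Ernvall et al. [7] proved that equal downloads are optimal among rules that depend only on the failed node and the helper set. Ahmad and Wang [8] studied helper sets chosen on the basis of past failures. Our protocols borrow the copying step of [3] and the farthest-in-future rule of Belady [9], whose behavior under uniform requests was studied by Knuth [10]. The division of time into coupon-collector phases is familiar from paging [11].

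To illustrate the results, take equal budgets with $\sum_i\beta_i=\gamma$, unlimited storage, and $k/n\to R\in(0,1)$. Then the capacity divided by $n\gamma$ has the following limits.

| lookahead | limit |
|---|---|
| $\ell=0$ | $R-R^2/2$ |
| $1\le\ell=o(n)$ | $R$ |
| $\ell/n\to\tau\le\ln\frac1{1-R}$ | $1+\tau-(1-R)e^{\tau}$ |
| $\ell/n\ge\ln\frac1{1-R}$ | $\ln\frac1{1-R}$ |

The first warning thus produces a jump, and further warnings matter to first order only when their number is comparable to $n$.

Section II defines the model. In Section III we determine the capacity for equal budgets and $\ell=1$ exactly (Theorem 1). The main step is a converse in which the cuts are weighted according to the next failure. Section IV gives the asymptotic capacity for equal budgets and arbitrary $\ell\ge1$ (Theorem 2). Section V assumes unlimited storage and lookahead. It determines to first order the quantity $\mathsf{cap}(\mathcal N)$ of [2] for unequal budgets that are sufficiently spread out (Theorem 3), and finds the exact capacity for equal budgets and a state-aware data collector (Theorem 4).

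## II. Model Definition

### A. Evolution of the network

Throughout, $2\le k\le n-1$ and $H_j=\sum_{i\le j}1/i$. We use the discrete-time model of [2], keeping the storage limit $\alpha\in(0,\infty]$ as a parameter.

The network has $n$ *positions*, each occupied by an *initial node* born at time $0$. Let $s_1,s_2,\dots$ be independent and uniform on $[n]$. At time $t$ the node in position $s_t$ dies and is replaced by a *newcomer* $x_t$. We write $d(x)$ for the time at which $x$ dies. A node born at time $u$ is *active* at the times $u\le t<d(x)$, and is a *helper* at the times $u<t<d(x)$. Let $t_0$ be the first time by which all positions have failed, so that $\mathbb Et_0=nH_n$.

A *schedule* $h$ specifies the amount $h_t(i)\ge0$ sent to $x_t$ by the helper in position $i\ne s_t$. We put $h_t(s_t)=0$. In the information flow graph, each node $x$ is an edge $x^{\rm in}\to x^{\rm out}$ of weight $\alpha$. The source is joined to the in-vertices of the initial nodes by edges of infinite weight. The out-vertex of the helper in position $i$ at time $t$ is joined to $x_t^{\rm in}$ by an edge of weight $h_t(i)$.

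For $D\subset[n]$, let $C_t(D)$ be the minimum weight of a cut that separates the source from the out-vertices of the nodes active at time $t$ in the positions $D$. The schedule *supports* a file of size $M$ if $C_t(D)\ge M$ for all $t\ge0$ and all $|D|=k$. As in [2], this corresponds to functional repair.

### B. Lookahead and network capacity

Fix budgets $\beta_1,\dots,\beta_n>0$. The bandwidth constraint is
$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^Lh_t(i)\le\beta_i,\qquad i\in[n].\tag{1}$$
We write
$$\gamma=\sum_i\beta_i,\qquad b=\frac{\gamma}{n-1},$$
and call the network *homogeneous* if the $\beta_i$ are equal. For a given failure sequence, $\mathsf{cap}(\mathcal N)$ is the supremum of the sizes supported by schedules that satisfy (1).

**Definition 1.** Let $\ell\in\{0,1,\dots,\infty\}$. A *policy with lookahead $\ell$* is a schedule in which each $h_t$ is a measurable function of $s_1,\dots,s_{t+\ell}$. The capacity $\mathsf{cap}_\ell$ is the supremum of all $M$ such that some policy with lookahead $\ell$ almost surely supports $M$ and satisfies (1).

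Clearly $\mathsf{cap}_0\le\mathsf{cap}_1\le\dots\le\mathsf{cap}_\infty\le\mathsf{cap}(\mathcal N)$ almost surely.

The weight of a cut is linear in $(\alpha,h)$. Schedules can therefore be scaled and *superposed*: if $h$ and $h'$ support $M$ and $M'$ with storage $\alpha$ and $\alpha'$, then $h+h'$ supports $M+M'$ with storage $\alpha+\alpha'$.

The following lemma, proved in the Appendix, lets us work with expectations.

**Lemma 1.** *The value of $\mathsf{cap}_\ell$ does not change if we consider only bounded policies and replace (1) by*
$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^L\mathbb E\,h_t(i)\le\beta_i,\qquad i\in[n].\tag{2}$$
*In a homogeneous network, (2) may be further replaced by*
$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^L\sum_i\mathbb E\,h_t(i)\le\gamma.\tag{3}$$

For any budgets, a bounded policy that satisfies (1) almost surely satisfies (3), by the reverse Fatou lemma. Our upper bounds on $\mathsf{cap}_\ell$ use only the total bandwidth, so they hold for arbitrary budgets with sum $\gamma$.

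### C. Basic policies

The *static policy* downloads $b$ from every helper. By [1] it supports
$$\sum_{j=1}^k\min\{\alpha,(n-j)b\},$$
and this size is attained by linear codes [12].

A *relay policy* maintains $N>n-k$ tokens, held at time $0$ by distinct initial nodes. At each time $t$ at most one token is passed from a helper to $x_t$, and every token must leave its holder before the holder dies. The edge used for a transfer gets weight $\theta\le\alpha$, and all other repair edges get weight $0$.

**Lemma 2.** *A relay policy supports $(N-n+k)\theta$.*

*Proof.* A node can receive only one token, and only at birth. So the tokens trace $N$ paths through disjoint sets of nodes, each path having capacity at least $\theta$. At any time the paths end in $N$ distinct active nodes, of which at most $n-k$ lie outside $D$. ∎

In coding terms, the tokens are the symbols of an $[N,N-n+k]$ MDS code, and repair consists of copying.

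The *copy policy* is the version of Luby's scheme that fits this model. It has $N=n-1$ tokens, initially in all positions except $s_1$. At time $t$, if $s_{t+1}\ne s_t$, the token in position $s_{t+1}$ is passed to $x_t$. This policy has lookahead $1$, downloads $\theta(n-1)/n$ per repair on average, and supports $(k-1)\theta$.

## III. Networks With One Step of Lookahead

For integers $0\le r\le k$ put
$$T(r)=\sum_{j=k-r+1}^k(n-j)=r(n-k)+\binom r2,$$
and extend $T$ to $[0,k]$ by linear interpolation. The function $T$ is convex, with slope $n-k+j$ on $[j,j+1]$.

**Theorem 1.** *In a homogeneous network,*
$$\mathsf{cap}_0=\min_{0\le r\le k}\big\{(k-r)\alpha+b\,T(r)\big\}=\sum_{j=1}^k\min\{\alpha,(n-j)b\},\tag{4}$$
$$\mathsf{cap}_1=\min_{0\le r\le k}\big\{(k-r)\alpha+b\max\{T(r),\,n(r-1)\}\big\},\tag{5}$$
*where $r$ is real, and $r=k$ if $\alpha=\infty$. The value (5) is attained by superposing the static and copy policies. For arbitrary budgets with sum $\gamma$, (4) and (5) are upper bounds.*

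Formula (4) is the baseline. It confirms the remark in [2] about equal budgets, for all causal policies and all $\alpha$. Formula (5) says that one warning adds a single point to the tradeoff of [1]. The set of achievable pairs $(\alpha/M,\gamma/M)$ is the closed convex hull of the classical region and
$$\Big(\frac1{k-1},\ \frac{n-1}{n(k-1)}\Big).$$

### A. Averaging over cuts

The usual converse exhibits one bad failure pattern. That does not suffice here, because a policy can spend heavily on a rare pattern at little average cost. We instead average many cuts, with weights chosen so that no repair edge is used too often *given what the policy knows when it sets the weight of that edge*.

**Lemma 3.** *Let $r\in[1,k]$, with $r=k$ if $\alpha=\infty$. Then $\mathsf{cap}_0\le(k-r)\alpha+bT(r)$. Further, let $\eta,\zeta\ge0$ with $\eta+\zeta\le1$, and put*
$$a_1=r-1+\eta,\qquad a_2=\zeta(n-k),\qquad a_3=T(r)-a_1-a_2.$$
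*Then*
$$\mathsf{cap}_1\le(k-r)\alpha+nb\max\Big\{a_1,\ a_2,\ \frac{a_3}{n-2}\Big\}.$$

*Proof.* Let $h$ be a bounded policy that supports $M$ and satisfies (3). For bookkeeping, extend $(s_t)$ to a two-sided i.i.d. sequence. First let $r$ be an integer.

*The cuts.* For a time $t$ and a $k$-set $D$, let $E(t,D)$ be the set of pairs $(u,i)$ with $u\le t$ and $i\neq s_u$ such that:

1. $s_u\in D$, and $s_u$ does not occur among $s_{u+1},\dots,s_t$;
2. fewer than $r$ elements of $D$ occur among $s_{u+1},\dots,s_t$;
3. $i\notin D$, or $i$ occurs among $s_{u+1},\dots,s_t$.

The first two conditions say that $x_u$ is one of the $r$ youngest of the $k$ nodes read at time $t$. The third says that its helper in position $i$ is not one of these $k$ nodes. The $j$th oldest of the $k$ nodes has exactly $j-1$ helpers among them, so $|E(t,D)|=T(r)$.

Let $t\ge t_0$. Place on the sink side the out-vertices of the $k$ nodes and the in-vertices of the $r$ youngest. This cut gives
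$$M-(k-r)\alpha\le\sum_{(u,i)\in E(t,D)}h_u(i).\tag{6}$$

Let $w_t(D)\ge0$ be a fixed function of $(s_t,s_{t+1},D)$ that is invariant under relabeling of the positions and satisfies $\mathbb E\sum_Dw_t(D)=1$. Define the *charge*
$$c(u,i)=\sum_{t\ge u}\sum_Dw_t(D)\,\mathbf 1\{(u,i)\in E(t,D)\}.$$
Multiply (6) by $w_t(D)$ and sum over $D$ and $t\le L$. The times $t<t_0$ contribute a bounded amount in expectation, so
$$L\,\big(M-(k-r)\alpha\big)\le\sum_{u=1}^L\sum_{i\neq s_u}\mathbb E\big[h_u(i)c(u,i)\big]+O(1).\tag{7}$$
The charge $c(u,i)$ depends only on $i$ and $s_u,s_{u+1},\dots$, and is invariant under relabeling.

*No lookahead.* Take $w_t(D)=\binom nk^{-1}$. By symmetry, the conditional expectation of $c(u,i)$ given $(s_v)_{v\le u}$ is a constant $c$. The expected contribution of a pair of times $u\le t$ depends only on $t-u$. Summing it over $t$ for fixed $u$ therefore gives the same result as summing it over $u$ for fixed $t$, that is, $(n-1)c=T(r)$. Now (7) and (3) give $M\le(k-r)\alpha+bT(r)$.

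*Lookahead one.* Say that $(u,i)$ has *type 1* if $i=s_{u+1}$, *type 2* if $s_{u+1}=s_u$, and *type 3* otherwise. The types are the orbits of $(s_u,s_{u+1},i)$ under relabeling. Hence the conditional expectation of $c(u,i)$ given $(s_v)_{v\le u+1}$ is a constant $c_j$ that depends only on the type $j$. For fixed $u$, the expected numbers of pairs of the three types are
$$f_1=f_2=\frac{n-1}n,\qquad f_3=\frac{(n-1)(n-2)}n.$$

Suppose that $s_t\in D$, and let us count the types in $E(t,D)$. Each of the $r-1$ nodes $x_u$ with $u<t$ survived time $u+1$. It contributes no pair of type 2, and it contributes the pair $(u,s_{u+1})$ of type 1, by condition 3. The node $x_t$ contributes the $n-k$ pairs $(t,i)$ with $i\notin D$. The counts are therefore as follows.

| event | type 1 | type 2 |
|---|---|---|
| $A$: $s_t\in D,\ s_{t+1}\notin D$ | $r$ | $0$ |
| $A'$: $s_t=s_{t+1}\in D$ | $r-1$ | $n-k$ |
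| $A''$: $s_t,s_{t+1}\in D$, $s_t\ne s_{t+1}$ | $r-1$ | $0$ |

All three events have positive probability. Put
$$w_t(D)=\binom nk^{-1}\Big(\eta\frac{\mathbf 1_A}{\Pr(A)}+\zeta\frac{\mathbf 1_{A'}}{\Pr(A')}+(1-\eta-\zeta)\frac{\mathbf 1_{A''}}{\Pr(A'')}\Big).$$
The expected weighted number of pairs of type $j$ in the cuts at time $t$ is then $a_j$. Exchanging the summations as before, we get $c_jf_j=a_j$. Since $h_u$ is determined by $s_1,\dots,s_{u+1}$, (7) and (3) give
$$M-(k-r)\alpha\le\gamma\max_j\frac{a_j}{f_j},$$
which is the claim.

For non-integer $r$, average (6), and with it the charges, over $\lfloor r\rfloor$ and $\lceil r\rceil$ with mean $r$. All the counts are affine in $r$ between consecutive integers, so the same computation applies. ∎

### B. The exact tradeoff

*Proof of Theorem 1.* On $[0,1]$ the expressions in (4) and (5) are affine in $r$, and $r=0$ gives the trivial bound $k\alpha$. For the upper bounds it is thus enough to take $r\ge1$. Formula (4) follows from Lemma 3 and the static policy.

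For (5), let $\Lambda=\max\{T(r)/n,\ r-1\}$ and choose
$$\eta=\Lambda-(r-1),\qquad\zeta=\min\Big\{1-\eta,\ \frac{\Lambda}{n-k}\Big\}.$$
Since $T(r)\le(n-1)r$, we have $0\le\eta<1$. Also $a_1=\Lambda$ and $a_2\le\Lambda$.

If $\zeta=\Lambda/(n-k)$, then $a_3=T(r)-2\Lambda\le(n-2)\Lambda$. If $\zeta=1-\eta$, we use $T(r)-(n-k)\le(n-1)(r-1)$ to get
$$a_3=T(r)-(n-k)-(r-1)+\eta(n-k-1)\le(n-2)(r-1+\eta)=(n-2)\Lambda.$$
In both cases Lemma 3 gives $\mathsf{cap}_1\le(k-r)\alpha+nb\Lambda$, as required.

For the lower bound, let $\alpha<\infty$ and $0\le\theta\le\min\{\alpha,nb\}$. Superpose the copy policy with tokens of size $\theta$ and the static policy with parameters $(\alpha-\theta,\ b-\theta/n)$. The mean download is $\gamma$, and the supported size is $\min_rF(\theta,r)$, where
$$F(\theta,r)=(k-r)\alpha+\Big(b-\frac\theta n\Big)T(r)+\theta(r-1).$$
On $[0,nb]\times[0,k]$ this function is affine in $\theta$ and convex in $r$. By the minimax theorem,
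$$\max_\theta\min_rF=\min_r\max\{F(0,r),F(nb,r)\},$$
which is the right-hand side of (5). The maximizing $\theta$ is at most $\alpha$, because for $\alpha<\theta\le nb$ we have
$$F(\theta,0)<(k-1)\alpha=\min_rF(\alpha,r).$$
If $\alpha=\infty$, take the better of the static policy and the copy policy with $\theta=nb$. Lemma 1 completes the proof. ∎

**Corollary 1.** *Consider a homogeneous network, and let $q$ be the largest integer in $[1,k]$ with $T(q)\ge n(q-1)$. Then $\mathsf{cap}_1>\mathsf{cap}_0$ if and only if $\binom{k+1}2>n$ and $\alpha>(n-k+q)b$.*

*Proof.* The function $T(r)-n(r-1)$ is strictly decreasing, equals $n-k$ at $r=1$, and equals $n-\binom{k+1}2$ at $r=k$. If the last value is nonnegative, (4) and (5) coincide. Otherwise the function vanishes at some $r^*\in[q,q+1)$. The two minima then agree exactly when the convex function minimized in (4) has a minimizer in $[0,r^*]$. This holds exactly when its right derivative at $r^*$, namely $(n-k+q)b-\alpha$, is nonnegative. ∎

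**Example 1.** For $(n,k)=(14,10)$ the classical tradeoff has ten corner points $(\alpha/M,\gamma/M)$, from $(\frac1{10},\frac{13}{40})$ to the minimum-bandwidth point $(\frac{13}{85},\frac{13}{85})$. With one warning there are exactly three:
$$\Big(\frac1{10},\frac{13}{40}\Big),\qquad\Big(\frac5{49},\frac{13}{49}\Big),\qquad\Big(\frac19,\frac{13}{126}\Big).$$
The last uses about $27\%$ less storage and $33\%$ less bandwidth than the classical minimum-bandwidth point.

**Example 2.** Take the running example of [2]: $n=20$, $k=13$, $\alpha=\infty$, with ten budgets equal to $2$ and ten equal to $1$. The best lower bound given there is $217.7$. By (4), $\mathsf{cap}_0\le169\cdot30/19<266.9$.

Spend one unit of every budget on the copy policy, which supports $12\cdot400/19$. Spend the rest on the static policy within the ten positions of budget $2$, with edge weight $20/9$. Every $D$ contains three of these positions, so this adds $(9+8+7)\cdot20/9$. Hence $\mathsf{cap}_1>305.9$.

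## IV. Networks With Long Lookahead

A longer forecast allows data to be placed on nodes that will live long. Define
$$\Phi(\tau)=n(1+\tau)-(n-k)e^{\tau}.$$

**Theorem 2.** *Consider a homogeneous network with $\alpha\ge\gamma$ and $1\le\ell\le\infty$, and let*
$$\tau=\min\Big\{\frac\ell n,\ \ln\frac\alpha\gamma,\ \ln\frac n{n-k}\Big\}.\tag{8}$$
*Then*
$$\mathsf{cap}_\ell=(1+o(1))\,\gamma\,\Phi(\tau)\qquad\text{as }k\to\infty,$$
*uniformly in $n>k$, $\ell$, $\alpha$ and $\gamma$. If instead $\alpha<\gamma$, then $(k-1)\alpha\le\mathsf{cap}_\ell\le k\alpha$ for all $\ell\ge1$.*

The last statement follows from the copy policy with $\theta=\alpha$, so we assume $\alpha\ge\gamma$ in the proofs.

The protocol below stores data essentially only on nodes that live for at least about $\tau n$ steps. The three terms in (8) are the three limits on this choice. Such nodes must be recognizable, they must have room for the data, and there must be enough of them that every $k$ positions contain some.

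For $0\le\tau\le\ln\frac n{n-k}$ we will use the inequalities
$$n\tau\le\Phi(\tau)\le ke^\tau,\qquad e^{-\tau}\Phi(\tau)\ge\ln(k+1).\tag{9}$$
The first two follow from $(n-k)e^\tau\le n$ and $1+\tau\le e^\tau$. For the third, $e^{-\tau}\Phi(\tau)$ is decreasing, and its value at the right endpoint is $(n-k)\ln(1+\frac k{n-k})\ge\ln(k+1)$.

### A. Two upper bounds

The first bound holds for all schedules, however they depend on the future.

**Lemma 4.** *For any budgets with sum $\gamma$, almost surely*
$$\mathsf{cap}(\mathcal N)\le\sum_{i=n-k+1}^n\min\Big\{\alpha,\frac{n\gamma}i\Big\}.$$
*If $\alpha\ge\gamma$, the right-hand side is at most $\gamma\Phi(\tau')$, where $\tau'=\min\{\ln\frac\alpha\gamma,\ln\frac n{n-k}\}$.*

*Proof.* Fix $1\le j\le k$. Divide time into consecutive phases, each ending as soon as $j$ distinct positions have failed in it. The lengths of the phases are i.i.d. with mean $\sum_{i>n-j}n/i$.

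At the end of a phase, read these $j$ positions and $k-j$ others. Cut the edges entering the $j$ new nodes and the storage edges of the others. This shows that $M$ is at most $(k-j)\alpha$ plus the total download during the phase. By the strong law of large numbers and (1),
$$M\le(k-j)\alpha+\gamma\sum_{i>n-j}\frac ni$$
for every schedule, outside a null set that does not depend on the schedule. The case $j=0$ is trivial, and minimizing over $j$ gives the first claim. The sum is at most
$$\int_{n-k}^n\min\{\alpha,n\gamma/x\}\,dx=\gamma\Phi(\tau').\qquad∎$$

**Lemma 5.** *Let $\ell\ge1$, $\tau=\ell/n\le\ln\frac n{n-k}$ and $\varepsilon>0$. Then*
$$\Big(1-\frac1{\varepsilon^2\ln(k+1)}\Big)\mathsf{cap}_\ell\le(1+\varepsilon)\gamma\Phi(\tau).$$

*Proof.* Write $\Phi=\Phi(\tau)$. For $t\ge\ell$, let $G_t$ be the set of positions that do not fail in $(t-\ell,t]$. Its size is a sum of $n$ negatively correlated indicators, each with mean $(1-1/n)^\ell\in[1-\tau,e^{-\tau}]$. Hence
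$$\mathbb E|G_t|\le ne^{-\tau},\qquad\operatorname{Var}|G_t|\le n\tau e^{-\tau}\le e^{-\tau}\Phi.$$
Put $g=e^{-\tau}(n+\varepsilon\Phi)\ge n-k$. By Chebyshev's inequality and (9),
$$\Pr(|G_t|>g)\le\frac1{\varepsilon^2e^{-\tau}\Phi}\le\frac1{\varepsilon^2\ln(k+1)}.\tag{10}$$

Let a bounded policy with lookahead $\ell$ support $M$ and satisfy (3), and let $y(x)$ be the total download of node $x$. For $t\ge t_0$, the sum of $y(x)$ over any $k$ active nodes is at least $M$. Call an active node *old* if its position is in $G_t$, and *young* otherwise.

Suppose that $|G_t|\le g$. Choose the $n-k$ unread positions uniformly from $G_t$ or, if $|G_t|<n-k$, so that they include $G_t$. Each old node is then read with probability at most $\lambda=1-(n-k)/g$. Thus, for $t\ge\max\{t_0,\ell\}$,
$$M\,\mathbf 1\{|G_t|\le g\}\le\sum_{x\text{ young}}y(x)+\lambda\sum_{x\text{ old}}y(x).$$

The node $x_u$ is young for at most $\ell$ steps. Its download is determined by $s_1,\dots,s_{u+\ell}$. Conditionally on these, the expected number of steps for which it is old is at most $\sum_{j\ge0}(1-1/n)^j=n$. Summing over $t$ and taking expectations, we obtain
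$$M\Pr(|G_\ell|\le g)\le\gamma(\ell+\lambda n).$$
Finally,
$$\ell+\lambda n=n(1+\tau)-\frac{(n-k)e^\tau}{1+\varepsilon\Phi/n}\le\Phi+(n-k)e^\tau\,\frac{\varepsilon\Phi}n\le(1+\varepsilon)\Phi.$$
Together with (10), this proves the lemma. ∎

### B. A protocol that attains the bounds

Fix integers $m\ge1$ and $N\le n-1$. Call a time $t$ *durable* if $d(x_t)>t+m$. This event has probability
$$p=(1-1/n)^m.$$
Give $N$ tokens to initial nodes outside position $s_1$. At time $t$, let $z$ be the current holder that dies first. Pass its token to $x_t$ if

- $t$ is durable and $d(z)\le t+m$, or
- $d(z)=t+1$.

This rule needs lookahead $m$. In both cases $x_t$ outlives $z$. Only one node dies at a time, so by induction all holders after step $t$ die after time $t+1$. The rule is therefore a relay policy. Moreover, every former holder dies before every current holder.

The second clause guarantees that no token is ever lost. The next lemma shows that it rarely adds to the cost.

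**Lemma 6.** *Fix $0<\varepsilon<1/4$, and let $n$ be sufficiently large in terms of $\varepsilon$. Suppose that $\varepsilon n/2\le m\le n^2$ and $np\ge n^{\varepsilon/2}$, and put*
$$N=\lfloor p(n+(1-\varepsilon)m)\rfloor.$$
*Then $N\le n-1$, and for every $t\ge n^2$ a token is passed at time $t$ with probability at most $(1+\varepsilon)p$.*

*Proof.* Let $Y_u$ be the number of positions that do not fail in $(u,u+m]$. Let $W_t$ be the number of positions that do not fail during some interval of $m$ consecutive times containing $t+1$.

Clearly $\mathbb EY_u=np$. For a given position there are $m$ candidate intervals. The leftmost is failure-free with probability $p$. Each of the others is the first failure-free one with probability $p/n$, since the position must fail just before it. Hence
$$\mathbb EW_t=p(n+m-1).$$
As $W_t\le n-1$, we get $N\le\mathbb EW_t\le n-1$. The assumptions also give a constant $c=c(\varepsilon)>0$ with
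$$(1+c)\,\mathbb EY_u\le N\le(1-c)\,\mathbb EW_t.$$

We use three standard facts [13]. The variables $\mathbf 1\{s_v=i\}$ are negatively associated. Nonincreasing functions of disjoint sets of negatively associated variables are negatively associated. Chernoff bounds hold for sums of negatively associated indicators. Both $Y_u$ and $W_t$ are such sums, with one term for each position, so for some $c'=c'(\varepsilon)>0$,
$$\Pr(Y_u\ge N)\le e^{-c'n^{\varepsilon/2}},\qquad\Pr(W_t<N)\le e^{-c'n^{\varepsilon/2}}.$$

Consider the event that every position fails in $(t-n^2,t]$, that $Y_u<N$ for all $u$ in this interval, and that $W_t\ge N$. Its complement has probability at most
$$ne^{-n}+(n^2+1)e^{-c'n^{\varepsilon/2}}\le\varepsilon/n\le\varepsilon p.$$
It remains to show that on this event a token is passed at time $t$ only if $t$ is durable.

Suppose otherwise. Then $d(z)=t+1$. All former holders die before $z$, so exactly $N-1$ of the nodes that have held a token before step $t$ die after time $t+1$.

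On the other hand, take a position counted by $W_t$, and let $x_u$ be its active node at time $t$. Then $u>t-n^2$, $d(x_u)>t+1$, and $u$ is durable. In particular $u<t$. Since $Y_u<N$, one of the $N$ holders present just before step $u$ dies by time $u+m$, so $x_u$ received a token. This gives $W_t\ge N$ nodes that have held a token before step $t$ and die after time $t+1$, a contradiction. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 4 if $\tau=\tau'$, and from Lemma 5 otherwise. For the lower bound, fix $0<\varepsilon<1/4$.

If $\tau\le\varepsilon$, use the copy policy with $\theta=\gamma$. By (9) it supports
$$(k-1)\gamma\ge(1-1/k)\,e^{-\varepsilon}\,\gamma\Phi(\tau).$$

Now let $\tau>\varepsilon$ and put $m=\lfloor(1-\varepsilon)\tau n\rfloor\le\ell$. Note that $\tau\le\ln n$. For $n$ large in terms of $\varepsilon$, we have $\varepsilon n/2\le m\le n^2$ and
$$p\ge e^{-m/(n-1)}\ge e^{-(1-\varepsilon/2)\tau}\ge\max\{e^{-\tau},\,n^{\varepsilon/2-1}\}.$$
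So Lemma 6 applies. Take tokens of size
$$\theta=\frac\gamma{(1+\varepsilon)p}\le\gamma e^\tau\le\alpha,$$
so that (3) holds. Using $\Phi(\tau)\ge n\tau>\varepsilon n$, we obtain for large $n$
$$\frac{N-(n-k)}p\ge n+(1-\varepsilon)m-\frac{n-k}p-\frac1p\ge\Phi(\tau)-2\varepsilon\tau n-1-n^{1-\varepsilon/2}\ge(1-3\varepsilon)\Phi(\tau).$$
By Lemmas 1 and 2,
$$\mathsf{cap}_\ell\ge\frac{1-3\varepsilon}{1+\varepsilon}\,\gamma\Phi(\tau).$$
All thresholds on $n$ depend only on $\varepsilon$, and $n>k$. The convergence is therefore uniform. ∎

The gain from foresight is unbounded. For a homogeneous network with $k=n-1$ and $\alpha=\infty$, the two theorems give
$$\mathsf{cap}_0=\frac{n\gamma}2,\qquad\mathsf{cap}_1=\frac{n(n-2)}{n-1}\gamma\quad(n\ge3),\qquad\mathsf{cap}_\infty\sim n\gamma\ln n.$$

## V. Unequal Budgets and Networks With Memory

In this section $\alpha=\infty$, as in [2], and the whole failure sequence is known.

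### A. Unequal budgets

**Theorem 3.** *Let $\alpha=\infty$, and let $\nu\ge2$ be an integer such that $\beta_i\le\gamma/\nu$ for all $i$. Denote by $\overline{\mathsf{cap}}_\infty$ the capacity $\mathsf{cap}_\infty$ of the homogeneous network with the same $n,k,\gamma$. Then*
$$\frac1{\mathsf{cap}_\infty}\le\frac1{\overline{\mathsf{cap}}_\infty}+\frac1{nH_{\nu-1}\gamma}.\tag{11}$$
*Consequently, if $k\to\infty$ and $\ln\frac n{n-k}=o(\ln\nu)$, then almost surely*
$$\mathsf{cap}(\mathcal N)=(1+o(1))\,n\gamma\ln\frac n{n-k},\tag{12}$$
*and the same holds for $\mathsf{cap}_\infty$.*

The conditions for (12) hold whenever $k/n\to R\in(0,1)$ and $\max_i\beta_i/\gamma\to0$. In particular, they hold in the fixed-cost model of [2] with $k/n\to R$ and a bounded ratio between the two budgets.

The idea is to keep one complete copy of the file on very long-lived nodes and to serve all repairs from it. Keeping this copy is cheap, and the choice of its location decides whose budget is spent.

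Fix $S\subset[n]$ with $|S|=\nu$, and define a sequence of *masters* $z_0,z_1,\dots$ with death times $e_j=d(z_j)$. Let $z_0$ be the last to die among the initial nodes in $S$. Let $z_{j+1}$ be the last to die among the $\nu-1$ helpers at time $e_j$ whose positions are in $S$. Put $e_{-1}=1$.

**Lemma 7.** *The node $z_j$ is a helper at all times in $[e_{j-1},e_j)$, and $z_{j+1}$ is born in this interval. The differences $e_{j+1}-e_j$, $j\ge0$, are i.i.d. with mean $nH_{\nu-1}$.*

*Proof.* By definition, $z_j$ is born before $e_{j-1}$ and dies at $e_j$. The node $z_{j+1}$ is born before $e_j$ and outlives $z_j$. Had it been born before $e_{j-1}$, it would have been a candidate when $z_j$ was chosen, which is impossible.

The time $e_{j+1}$ is the first time by which all positions of $S\setminus\{s_{e_j}\}$ have failed after $e_j$. Thus the $e_j$ are stopping times, and their differences are independent times to collect $\nu-1$ specified coupons out of $n$. ∎

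*Proof of Theorem 3.* Let $h$ be a bounded policy that supports $M$ and satisfies (3). Define $h'$ as follows. At a time $t\in[e_{j-1},e_j)$, the newcomer downloads only from $z_j$, in the amount
$$\sum_ih_t(i)+M\,\mathbf 1\{x_t=z_{j+1}\}.$$

Suppose that some cut has weight less than $M$ under $h'$. By induction on $j$, both vertices of every master are on its source side. Each $x_t^{\rm in}$ on the sink side then contributes at least $\sum_ih_t(i)$. The same cut therefore has weight less than $M$ under $h$, a contradiction. So $h'$ supports $M$.

All uploads of $h'$ come from $S$. By Lemma 7 and the elementary renewal theorem, their long-run mean is at most
$$\gamma'=\gamma+\frac M{nH_{\nu-1}}.$$
Average $h'$ over the cyclic relabelings of $S$ and scale it by $\gamma/\gamma'$. The result supports $M\gamma/\gamma'$ and satisfies (2) with the budget vector $\frac\gamma\nu\mathbf 1_S$.

These vectors are the vertices of the polytope
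$$\Big\{x:\ 0\le x_i\le\gamma/\nu,\ \sum_ix_i=\gamma\Big\},$$
which contains $(\beta_i)$. By superposition and Lemma 1, $\mathsf{cap}_\infty\ge M\gamma/\gamma'$. Letting $M\to\overline{\mathsf{cap}}_\infty$ gives (11).

By Theorem 2, $\overline{\mathsf{cap}}_\infty\sim n\gamma\ln\frac n{n-k}$. Since $H_{\nu-1}\ge\ln\nu$, the last term of (11) is negligible under the stated condition. Lemma 4 gives the matching upper bound on $\mathsf{cap}(\mathcal N)$. ∎

For $R=0.65$, the rate in Example 2, formula (12) is about $1.05\,n\gamma$, while the bound (4) on causal policies is about $0.44\,n\gamma$. The restriction on the schedule in [2, Lemma 3] is therefore essential.

### B. Networks with memory

In [2, Sec. IV] the data collector knows the state of the network and chooses the nodes it reads. The requirement is then that for each $t$, *some* $k$-set $D$ has $C_t(D)\ge M$. Let $\mathsf{cap}^m(\mathcal N)$ be the corresponding supremum over schedules.

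**Theorem 4.** *For a homogeneous network with $\alpha=\infty$ and every $k$, almost surely*
$$\mathsf{cap}^m(\mathcal N)=nH_{n-1}\gamma.$$

*Proof.* Take the masters for $S=[n]$. Let each master send $M$ to its successor, and let the collector read the current master. Each master uploads once. By symmetry, the positions of the masters form a Markov chain that moves to a uniformly chosen different position, so each position has frequency $1/n$. By Lemma 7, the average upload from each position is $M/(n^2H_{n-1})$. This equals $\gamma/n$ for $M=nH_{n-1}\gamma$.

Conversely, all helpers at time $e_{j+1}$ were born in $[e_j,e_{j+1})$. Place both vertices of all $n$ nodes active at time $e_{j+1}$ on the sink side. This is a cut for every $D$, and its weight is at most the total download during $[e_j,e_{j+1})$. Lemma 7, the strong law and (1) give $M\le nH_{n-1}\gamma$. ∎

## VI. Concluding Remarks

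For equal budgets we have determined the value of one warning exactly, and the value of any positive number of warnings asymptotically. With unlimited storage and lookahead, under the conditions of Theorem 3, only the sum of the budgets matters to first order.

Several questions remain. We do not know the exact capacity for $\ell\ge2$ and finite $n$. For unequal budgets our asymptotic result needs $\alpha=\ell=\infty$, and at a fixed rate the relative loss allowed by (11) decays only like $1/\ln\nu$. Finally, we assumed exact forecasts. A failure without warning can destroy a token, and it would be interesting to know how reliable a predictor must be before it improves on the tradeoff of [1].

## Appendix: Proof of Lemma 1

Replacing $h_t(i)$ by $\min\{h_t(i),M\}$ does not affect whether $M$ is supported. We may thus assume $h\le M$, and then (1) implies (2) by the reverse Fatou lemma. In a homogeneous network, a policy that satisfies (3) gives one that satisfies (2) when it is averaged over the $n$ cyclic relabelings of the positions. It remains to pass from (2) to (1).

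Let $h\le M$ support $M$ almost surely and satisfy (2). Divide time into blocks $(jB,(j+1)B]$. Call a time $t$ in such a block *early* if some position has not failed in $(jB,t-1]$. Define $h'$ by downloading $M$ from every helper at early times. At the other times of the block, follow $h$ as applied to the shifted sequence $s_{jB+1},s_{jB+2},\dots$. This policy has the same lookahead as $h$.

We claim that $h'$ supports $M$ almost surely. Otherwise, take a cut of weight less than $M$ for a pair $(t,D)$ with $t$ minimal. Then $t\ge1$; say $t\in(jB,(j+1)B]$.

The in-vertex of every newcomer $x_u$ born at an early time $u\le t$ is on the source side. Indeed, if it were not, the out-vertices of its $n-1\ge k$ helpers would all be on the sink side, and the cut would contradict the minimality of $t$ at time $u-1$. We now distinguish two cases.

1. *The time $t$ is early.* Each node read that was born in this block contributes $\alpha$ to the cut. Delete the newcomers of the block. For each deleted node that was read, move to the sink side the out-vertex of the node that held its position at time $jB$. Each move costs at most $\alpha$. We obtain a cut of weight less than $M$ for $(jB,D)$, contradicting minimality.

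2. *The time $t$ is not early.* All nodes read were born in this block, and within the block the older nodes help only early newcomers. Moving the vertices of all older nodes to the source side does not increase the weight. The result is a cut of the same weight in the graph of $h$ for the shifted sequence, since no edge entering an early newcomer is cut. Its weight is therefore at least $M$, again a contradiction.

The upload from position $i$ during a block is a fixed bounded function of the shifted sequence. By the ergodic theorem, the long-run average upload under $h'$ is almost surely at most
$$\frac1B\sum_{t=1}^B\mathbb E\,h_t(i)+\frac{M\,nH_n}B.$$
Since $\beta_i>0$, for any $\varepsilon>0$ and large $B$ this is at most $(1+\varepsilon)\beta_i$ for all $i$. Hence $h'/(1+\varepsilon)$ satisfies (1) and supports $M/(1+\varepsilon)$. ∎

## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, pp. 4539–4551, 2010.

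[2] O. Elishco and A. Barg, "Capacity of dynamical storage systems," arXiv:1908.09900.

[3] M. Luby, "Repair rate lower bounds for distributed storage," arXiv:2002.07904.

[4] X. Li, K. Cheng, Z. Shen, and P. P. C. Lee, "Fast proactive repair in erasure-coded storage: Analysis, design, and implementation," *IEEE Trans. Parallel Distrib. Syst.*, 2022.

[5] K. Kim, "Lifetime-aware replication for data durability in P2P storage network," *IEICE Trans. Commun.*, vol. E91-B, no. 12, 2008.

[6] P. B. Godfrey, S. Shenker, and I. Stoica, "Minimizing churn in distributed systems," in *Proc. ACM SIGCOMM*, 2006.

[7] T. Ernvall, S. El Rouayheb, C. Hollanti, and H. V. Poor, "Capacity and security of heterogeneous distributed storage systems," arXiv:1211.0415.

[8] I. Ahmad and C.-C. Wang, "When can helper node selection improve regenerating codes? Part I: Graph-based analysis," arXiv:1604.08231.

[9] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Syst. J.*, vol. 5, pp. 78–101, 1966.

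[10] D. E. Knuth, "An analysis of optimum caching," *J. Algorithms*, vol. 6, pp. 181–199, 1985.

[11] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, vol. 12, pp. 685–699, 1991.

[12] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, vol. 28, pp. 277–288, 2010.

[13] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, pp. 99–124, 1998.
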